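# SHARP CONVERGENCE RATES AND A NEARLY OPTIMAL STOPPING CRITERION FOR THE NESTED PARTITIONS MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nested Partitions (NP) method moves on a tree of regions according to a Markov chain, and its task is to identify the singleton region of largest stationary probability. For chains of depth $d$ whose backtracking probabilities are at least $p>0$, Ólafsson and Shi (1998) bounded the conductance below by an explicit number $\phi$, deduced convergence with an exponent of order $\phi^2$, and proposed an approximate stopping rule. For this class of chains we find the exact worst-case convergence rate, both per iteration of the lazy chain and per visit to a singleton. The latter rate is $1-\phi$. We then give a stopping criterion that, given $p$, errs with probability at most $\delta$. Its expected run length has a bound that is linear in $1/\phi$ and does not involve the number of regions. For $\delta\le1/20$ and relative gaps of at most $1/2$, this bound is optimal over the class up to a universal constant and an iterated logarithm. As $\delta$ and then the gap tend to zero, the leading constant is also optimal.

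## 1 INTRODUCTION

When a discrete system can be evaluated only by simulation, its design is often optimized by random search. Many such methods converge almost surely, but a user also needs to know when the search may be ended and how reliable the answer then is. We study this question for the *nested partitions* (NP) method. The method generates a Markov chain on a tree of subsets of the feasible region. Under regularity conditions, the global optimum is the singleton of largest stationary probability (Shi and Ólafsson, 2000a).

Ólafsson and Shi (1998) treated the method as a Markov chain Monte Carlo sampler; see also Shi and Ólafsson (2000b). Suppose that the tree has depth $d$ and that every backtracking probability is at least $p$. They showed that the conductance is at least

$$\phi=\frac{p}{1+C+\dots+C^{d-1}},\qquad C=\frac{1-p}{p}.\tag{1}$$

Cheeger's inequality then gives their main theorem, a total variation bound with ratio $1-\phi^2/2$. To obtain a stopping rule, they substituted the law of the chain for the empirical distribution and estimated $p$ from the run. They present this rule as an approximation, and it has no error guarantee. Later guarantees for NP methods were obtained by changing the sampling so that each move is correct with a prescribed probability (Ólafsson and Gopinath, 2000; Ólafsson, 2004). Here the chain is left as it is.

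General tools for Markov chains now give valid rules, but they pay for either the number of states or the relaxation time. The empirical intervals of Hsu et al. (2019) become informative only after every state has been visited. The sequential test of Sethi et al. (2026) is first-order optimal for each fixed chain as the error probability vanishes, but its threshold is at least $|\Sigma|(|\Sigma|-1)$ on a state space $\Sigma$. Bernstein inequalities (Paulin, 2015) lead to run lengths proportional to the relaxation time. For independent samples, Jain et al. (2022) identify the mode optimally by pairwise tests, and Ota et al. (2026) certify it in a time that does not depend on the number of categories.

Our approach is to watch the NP chain only at singletons. On this clock, $\phi$ bounds the probability of regenerating at each step, so Cheeger's inequality is not needed. For chains with backtracking probabilities at least $p>0$ we obtain the following results.

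- We find the optimal geometric ratio in the theorem of Ólafsson and Shi, with a prefactor no larger than theirs (Theorem 1). For fixed $p<1/2$, the exponent has order $\phi$ rather than $\phi^2$. Per singleton visit, the optimal bound is $(1-\phi)^n$ (Theorem 2).
- We give a criterion that uses $p$, errs with probability at most $\delta$, and has expected run length
$$O\!\left(\frac{\log(1/(\alpha\delta))+\log\log(16/\varepsilon)}{\phi\,\pi^*\varepsilon^2}\right)$$
(Theorem 3). Here $\pi^*$ is the stationary probability of the best singleton, assumed unique, $\alpha$ is its share of the mass of all singletons, and $\varepsilon$ is its relative lead over the second best. The factor $1/\phi$ never exceeds the worst-case relaxation time, and it is smaller by a factor of order $d$ when $p=1/2$.
- For $\delta\le1/20$ and $\varepsilon\le1/2$, no valid rule improves this order over the class, except possibly for the iterated logarithm. As $\delta\to0$ and then $\varepsilon\to0$, our criterion attains the optimal leading constant (Theorem 4).

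Section 2 describes the chains under study, and Section 3 determines their convergence rates. Section 4 shows what can be estimated from a run. Section 5 states the criterion and proves the upper and lower bounds. Section 6 evaluates the bounds on examples, and Section 7 concludes.

## 2 THE NP METHOD

A finite feasible region $\Theta$ is partitioned repeatedly until only singletons remain. The regions form a tree $\Sigma$ with root $\Theta$. We write $s(u)$ for the parent of a region $u$ and $|u|$ for its depth. The set $\Sigma_0$ of singletons has at least two elements, all of depth $d\ge1$. A region may have just one subregion, as happens when branches are padded to a common depth.

In each iteration, the method samples the subregions of the current region and also its complement. It moves to a subregion if that subregion looks best, and otherwise backtracks to the parent. At a singleton it either stays or backtracks. We use only the following properties.

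**Definition 1** *An* NP chain *is a Markov chain $(X_k)$ on $\Sigma$, started at $\Theta$ unless stated otherwise, in which every edge of the tree has positive probability in both directions. The only other transitions allowed are self-loops at singletons. For $0\le p<1$, the class $\mathcal K(p,d)$ consists of the NP chains of depth $d$ whose transition matrix satisfies $P(u,s(u))\ge p$ for all $u\ne\Theta$.*

Ólafsson and Shi (1998) assume that the optimum has the smallest backtracking probability, and they take $p$ to be that probability. Their chains therefore belong to $\mathcal K(p,d)$. The value $p=0$ imposes no restriction, and we then set $\phi=0$. All our optimality statements refer to these classes of chains. We do not claim that each member arises from a particular objective function and sampling scheme.

An NP chain is irreducible and reversible. Let $\pi$ be its stationary distribution. When $\pi$ has a unique maximizer $x^*$ on $\Sigma_0$, put

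$$\pi^*=\pi(x^*),\qquad r_y=\frac{\pi(y)}{\pi^*},\qquad \varepsilon=1-\max_{y\in\Sigma_0\setminus\{x^*\}}r_y,\qquad \alpha=\frac{\pi^*}{\pi(\Sigma_0)}.$$

Our goal is to identify $x^*$. Our examples use *spiders*, which are trees that branch only at the root. A *leg* is a path from the root to a singleton, and it is a *$q$-leg* if all its backtracking probabilities equal $q$.

## 3 GEOMETRIC CONVERGENCE RATE

Throughout this section $p>0$. To remove negative eigenvalues, Ólafsson and Shi pass to the lazy chain $\tilde P=(I+P)/2$. Their estimate $\lambda_2(P)\le1-\phi^2/2$ then yields

$$\|\tilde P^k(\Theta,\cdot)-\pi\|_{var}\le\sqrt{\frac{1-\pi(\Theta)}{4\pi(\Theta)}}\left(1-\frac{\phi^2}{4}\right)^k.\tag{2}$$

To sharpen (2) we need two comparisons with a birth and death chain. The first is a gambler's ruin calculation, and it shows that $\phi$ is an escape probability.

**Lemma 1** *Let $P\in\mathcal K(p,d)$. From any singleton, the chain reaches $\Theta$ before its next visit to $\Sigma_0$ with probability at least $\phi$. Equality holds on a $p$-leg of a spider.*

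*Proof:* Define

$$g(j)=\frac{\sum_{i=0}^{d-j-1}C^i}{\sum_{i=0}^{d-1}C^i},\qquad 0\le j\le d.\tag{3}$$

This function decreases from $g(0)=1$ to $g(d)=0$, and $pg(j-1)+(1-p)g(j+1)=g(j)$ for $0<j<d$. Hence $g(|X_k|)$ is a submartingale until the chain hits $\{\Theta\}\cup\Sigma_0$, and it is a martingale on a $p$-leg. By optional stopping after the first step, the probability in question is at least $pg(d-1)=\phi$, with equality on a $p$-leg. □

Let $B_p$ be the $d\times d$ matrix defined by

$$(B_pf)(j)=pf(j-1)+(1-p)f(j+1),\qquad 1\le j\le d,$$

with the conventions $f(0)=0$ and $f(d+1)=f(d)$. Let $\rho=\rho(p)<1$ be its Perron eigenvalue. Write $Q$ for the restriction of $P$ to $\Sigma\setminus\{\Theta\}$, and $T_\Theta$ for the hitting time of $\Theta$.

**Lemma 2** *For $P\in\mathcal K(p,d)$, the spectral radius of $Q$ is at most $\rho$, and $\max_uE_uT_\Theta$ is at most the mean time to reach $\Theta$ from the end of a $p$-leg. Moreover,*

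$$\phi\,\max\left\{\frac1d,\frac{1-2p}{1-p}\right\}\le1-\rho\le\phi.\tag{4}$$

*Proof:* If $f$ is nonnegative and increasing and $\bar f(u)=f(|u|)$, then

$$(Q\bar f)(u)\le(B_pf)(|u|).\tag{5}$$

The positive eigenvector $f$ of $B_p$ satisfies

$$p\,(f(j)-f(j-1))=(1-\rho)f(j)+(1-p)(f(j+1)-f(j)).$$

It is therefore strictly increasing on $\{0,\dots,d\}$, by downward induction from $j=d$. Now (5) gives $Q\bar f\le\rho\bar f$, which proves the first claim.

Put $t_j=p^{-1}\sum_{i=0}^{d-j}C^i$ and $F(j)=t_1+\dots+t_j$. Then $B_pF=F-1$. By (5), $E_uT_\Theta\le F(|u|)$, with equality on a $p$-leg. This proves the second claim.

Since $B_pF\le(1-1/F(d))F$, we have $1-\rho\ge1/F(d)$. Also $t_1=1/\phi$ and $t_{j+1}\le t_j\min\{1,1/C\}$. Summing gives the left inequality in (4). Finally, $B_p$ is self-adjoint for the weights $C^{j-1}$, and the Rayleigh quotient of $I-B_p$ at the constant vector is $\phi$. This gives the right inequality. □

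We can now replace (2) by a bound with the best possible ratio. The passage from hitting times to total variation is a standard one (Levin and Peres, 2017, Chapter 10).

**Theorem 1** *Let $p>0$. For every $P\in\mathcal K(p,d)$ and $k\ge0$,*

$$\|\tilde P^k(\Theta,\cdot)-\pi\|_{var}\le(1-\pi(\Theta))\left(\frac{1+\rho}{2}\right)^k.\tag{6}$$

*No smaller ratio is valid throughout $\mathcal K(p,d)$, even with a prefactor that depends on the chain.*

*Proof:* The matrix $\tilde P$ is reversible with nonnegative spectrum, so $\tilde P^j(\Theta,\Theta)\ge\pi(\Theta)$ for all $j$. Let $\tilde T$ be the hitting time of $\Theta$ for the lazy chain. Conditioning on $\tilde T$ gives

$$\frac{\tilde P^k(\Theta,u)}{\pi(u)}=\frac{\tilde P^k(u,\Theta)}{\pi(\Theta)}\ge\Pr\nolimits_u(\tilde T\le k).$$

The distance in (6) is therefore at most

$$\sum_{u\ne\Theta}\pi(u)\Pr\nolimits_u(\tilde T>k)=\left\langle\mathbf 1,\left(\tfrac{I+Q}{2}\right)^k\mathbf 1\right\rangle_\pi.$$

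Since $Q$ is self-adjoint, Lemma 2 gives (6).

For sharpness, take a spider with a $p$-leg and a $p'$-leg, where $p'>p$, each entered with probability $1/2$. The eigenvector $f$ above satisfies $B_{p'}f<\rho(p)f$, so $\rho(p')<\rho(p)$. Take $p'$ so close to $p$ that $B_p$ has no eigenvalue in $[\rho(p'),\rho(p))$.

For $\rho(p')<\lambda<\rho(p)$, set $\psi(\Theta)=1$ and $\psi=q(\lambda I-B_q)^{-1}e_1$ on the $q$-leg. Then $P\psi=\lambda\psi$ away from the root. The resolvents have positive residues at their Perron eigenvalues. Hence $P\psi(\Theta)-\lambda$ tends to $+\infty$ at the left end of the interval and to $-\infty$ at the right end, and it vanishes for some $\lambda$. For this $\lambda$, the function $\psi$ is an eigenfunction with $\pi$-mean zero, and

$$\left(\tfrac{1+\lambda}{2}\right)^k=\tilde P^k\psi(\Theta)\le2\|\psi\|_\infty\|\tilde P^k(\Theta,\cdot)-\pi\|_{var}.$$

Letting $p'\downarrow p$ makes $\lambda$ tend to $\rho(p)$. □

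The prefactor in (6) is at most that in (2), because $4\pi(\Theta)(1-\pi(\Theta))\le1$. For fixed $p<1/2$, (4) shows that the exponent has order $\phi$. For $p=1/2$, the eigenvector is $\sin(j\pi/(2d+1))$, so $1-\rho$ has order $d^{-2}$, whereas $\phi=1/(2d)$. Thus the spectral gap can be much smaller than $\phi$.

The NP estimate, however, changes only at singletons. On that clock the loss disappears.

**Theorem 2** *Let $p>0$ and $P\in\mathcal K(p,d)$, and start the chain at $\Theta$ or at a singleton. Let $Y_1,Y_2,\dots$ be the singletons visited at times $k\ge1$, listed with repetitions, and let $\pi_0=\pi(\cdot\mid\Sigma_0)$. Then*

$$\|\Pr(Y_n\in\cdot)-\pi_0\|_{var}\le(1-\phi)^n.\tag{7}$$

*For each $n\ge1$, the right side is the supremum of the left side over these chains and starting points. The ratio $1-\phi$ cannot be reduced even if the chain starts at $\Theta$.*

*Proof:* The sequence $(Y_n)$ is a Markov chain with stationary distribution $\pi_0$. Let $K$ be its transition matrix, and let $\nu$ be the law of the first singleton reached from $\Theta$. By Lemma 1, $K(x,\cdot)\ge\phi\nu$ for every $x$. This is Doeblin's condition, so $K$ contracts total variation by the factor $1-\phi$. Both $\pi_0=\pi_0K$ and the law of $Y_1$ dominate $\phi\nu$, so their distance is at most $1-\phi$. This proves (7).

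On a spider with $\ell$ equally likely $p$-legs, $K=(1-\phi)I+\phi\mathbf 1\pi_0$. From a singleton, the distance is then $(1-1/\ell)(1-\phi)^n$, and we let $\ell\to\infty$.

For a start at $\Theta$, use the spider from Theorem 1. Let $x_1,x_2$ be its singletons and $\phi<\phi'$ their escape probabilities. Then $K(x_1,x_2)=\phi\nu(x_2)$ and $K(x_2,x_1)=\phi'\nu(x_1)$. Thus $\nu\ne\pi_0$, and the distance decays with ratio exactly $1-\phi\nu(x_2)-\phi'\nu(x_1)$. This tends to $1-\phi$ as $p'\downarrow p$. □

## 4 AUXILIARY SIMULATION

A stopping rule observes visit counts rather than the law of the chain, so we now study the counts directly. From here on the chain is $P$, without added self-loops.

We split the run into *excursions* between successive visits to a singleton. These are independent and identically distributed, a classical fact that Lee, Ozdaglar, and Shah (2013), among others, use to estimate stationary probabilities. The constant that we estimate from the run is the following.

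**Definition 2** *For distinct singletons $x$ and $y$, the* crossing probability *$a(x,y)$ is the probability that an excursion from $x$ visits $y$.*

**Lemma 3** *Let $P\in\mathcal K(p,d)$, and put $a=a(x,y)$ and $a'=a(y,x)$. Let $H$ be the probability of reaching $y$ before $x$ from $\Theta$. Then*

$$\pi(x)a=\pi(y)a',\qquad \phi H\le a,\qquad \phi\le a+a'\le1.\tag{8}$$

*The number $\xi$ of visits to $y$ in an excursion from $x$ has mean $\pi(y)/\pi(x)$, and*

$$Ez^\xi=1+\frac{a(z-1)}{1-(1-a')z}\qquad\text{for } z>0,\ (1-a')z<1.\tag{9}$$

*Proof:* The identity in (8) follows by reversing paths. Lemma 1 gives $a\ge\phi H$ and $a'\ge\phi(1-H)$. Every path between $x$ and $y$ passes through their last common ancestor. If $H'$ is the probability of reaching $y$ before $x$ from there, then $a\le H'$ and $a'\le1-H'$. Finally, $\Pr(\xi\ge n)=a(1-a')^{n-1}$ for $n\ge1$, which gives the mean and (9). □

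The next lemma bounds the chance that an inferior singleton appears to lead. Write

$$Z(m,M)=\frac{(m-M)_+^2}{2(m+M)},$$

which is continuous and nonincreasing in $M\ge0$. The first inequality below is an excursion form of the two-state bound of León and Perron (2004).

**Lemma 4** *Suppose that $\pi(x)\le\pi(y)$, and put $a=a(x,y)$ and $a_0=\min\{a,1/2\}$. In $m$ excursions from $x$, let $S$ be the total number of visits to $y$, and let $U$ be the number of excursions that visit $y$. For $\beta>0$,*

$$\Pr\left(\frac{a_0}{1-a_0}Z(m,S)\ge\beta\right)\le e^{-\beta},\qquad \Pr\left(\sqrt U\ge\sqrt{ma}+\sqrt\beta\right)\le e^{-\beta}.$$

*Proof:* For $0<z<1$, equation (9) can be written

$$\frac1{1-Ez^\xi}=\frac1a+\frac{a'}a\cdot\frac z{1-z}.$$

Since $a'\le a$ and $a_0\le a$, we have $Ez^\xi\le\Lambda(z)$, where $\Lambda(z)$ is the value of (9) at $a=a'=a_0$. It satisfies

$$(\Lambda(z)-1+a_0)(z^{-1}-1+a_0)=a_0^2.$$

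For $\theta>0$, define

$$R(\theta)=(1-a_0)\cosh\theta+\sqrt{(1-a_0)^2\sinh^2\theta+a_0^2}\ \ge1.$$

Then $(Re^{-\theta}-1+a_0)(Re^{\theta}-1+a_0)=a_0^2$. Hence the choice $z=e^{-\theta}/R$ gives $\Lambda(z)=Re^{-\theta}$. With $v_0=(1-a_0)/a_0\ge1$,

$$(\log R)'=\frac{v_0\sinh\theta}{\sqrt{1+v_0^2\sinh^2\theta}}\le v_0\tanh\theta\le v_0\theta,$$

and so $R\le e^{v_0\theta^2/2}$. For $0\le M<m$, Markov's inequality gives

$$\Pr(S\le M)\le z^{-M}\Lambda(z)^m\le\exp\left(-\theta(m-M)+\tfrac12v_0\theta^2(m+M)\right).$$

The minimum over $\theta$ is $e^{-Z(m,M)/v_0}$. The first claim follows from the monotonicity of $Z$.

For the second claim, $U$ is binomial. If $u>ma$ and $z=\sqrt{u/(ma)}$, then

$$\Pr(U\ge u)\le e^{ma(z-1)-u\log z}\le e^{-(\sqrt u-\sqrt{ma})^2},$$

because $\log z\ge1-1/z$. □

We also need to control all competitors of $x^*$ at once. To keep their number out of the bound, we make the contribution of each proportional to its stationary probability.

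**Lemma 5** *Let $p>0$ and $P\in\mathcal K(p,d)$, and suppose that $r_y\le r\le1$ for all singletons $y\ne x^*$. Let $M_n$ be the largest count of any such $y$ at the $n$-th visit to $x^*$. For $t>0$,*

$$\Pr\left(\sqrt{M_n}\ge\sqrt{r(n+1/\phi)}+t\right)\le\frac{e^{-\phi t^2/2}}{\alpha r}.$$

*Proof:* Put $n'=n+1/\phi$ and $u=(\sqrt{rn'}+t)^2$. Define

$$\lambda=\frac{\phi t}{2\sqrt u},\qquad z=\frac1{1-\lambda},\qquad \kappa=\frac{\lambda}{1-2\lambda/\phi}=\lambda\sqrt{\frac u{rn'}}.$$

Fix $y$ and apply Lemma 3 with $x=x^*$. Since $a'\ge\phi/2>\lambda$,

$$Ez^\xi-1=\frac{r_y\lambda}{1-\lambda/a'}\le r_y\kappa.$$

The number $\xi_0$ of visits to $y$ before the first visit to $x^*$ satisfies

$$Ez^{\xi_0}-1=(H/a)(Ez^\xi-1)\le r_y\kappa/\phi.$$

By independence, the count $N$ of $y$ at the $n$-th visit to $x^*$ satisfies $Ez^N\le e^{r_y\kappa n'}$. Apply Markov's inequality to $z^N-1$, and then use $z\ge e^\lambda$ and convexity in $r_y$:

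$$\Pr(N\ge u)\le\frac{r_y}{r}\cdot\frac{e^{r\kappa n'}-1}{e^{\lambda u}-1}\le\frac{r_y}{r}\,e^{r\kappa n'-\lambda u}=\frac{r_y}{r}\,e^{-\phi t^2/2}.$$

The second inequality uses $r\kappa n'\le\lambda u$. Now sum over $y$, using $\sum_yr_y\le1/\alpha$. □

## 5 STOPPING CRITERIA

**Definition 3** *A rule consists of a stopping time $\tau$ and a singleton reported at that time. It may use the tree, the number $p$, and the entire observed path. It is* $\delta$-correct *for $\mathcal K(p,d)$ if, for every chain in the class, it reports a singleton that does not maximize $\pi$ on $\Sigma_0$ with probability at most $\delta$, and it stops almost surely whenever the maximizer is unique.*

Let $b=\lceil1/\phi\rceil$ if $p>0$, and $b=1$ if $p=0$. Put $m_i=\lceil be^{\sqrt i}\rceil$ for $i\ge1$. These integers increase strictly, $m_{i+1}\le2m_i$, and $m_{i+1}/m_i\to1$.

A singleton has *rank* $j$ if it is the $j$-th to collect $b$ visits. Its $i$-th *checkpoint* is its $(b+m_i)$-th visit. Singh and Ray Chowdhury (2026) divide an error budget by order of first appearance for independent samples. We wait for $b$ visits so that briefly visited singletons do not inflate the ranks.

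**Stopping Criterion.** *At the $i$-th checkpoint of a singleton $x$ of rank $j$, put*

$$m=m_i,\qquad \beta=\log\frac{2i(i+1)j(j+1)}{\delta}.$$

*For each singleton $y\ne x$, let $N(y)$ be its total number of visits, and let $U(y)$ be the number of the last $m$ excursions from $x$ that visited $y$. Set*

$$A(y)=\min\left\{\frac12,\ \max\left\{\frac\phi2,\ \frac{(\sqrt{U(y)}-\sqrt\beta)_+^2}{m}\right\}\right\}.$$

*Stop and report $x$ if*

$$\frac{A(y)}{1-A(y)}\,Z(m,N(y))\ge\beta\qquad\text{for all singletons }y\ne x.\tag{10}$$

All unvisited singletons give the same inequality, so they need not be enumerated. To state the main result, put

$$v=\frac{2-\phi}{\phi},\qquad a_y=a(x^*,y),\qquad \gamma_y=\frac{2(1+r_y)}{(1-r_y)^2},$$

with $v=\infty$ if $p=0$.

**Theorem 3** *Let $0\le p<1$ and $0<\delta<1$.*

*(a) The criterion is $\delta$-correct for $\mathcal K(p,d)$.*

*(b) If $p>0$ and $P\in\mathcal K(p,d)$ has a unique maximizer, then for a universal constant $c$,*

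$$E\tau\le\frac{c}{\phi\,\pi^*\varepsilon^2}\left(\log\frac1{\alpha\delta}+\log\log\frac{16}\varepsilon\right).\tag{11}$$

*(c) For every $P\in\mathcal K(p,d)$ with a unique maximizer,*

$$\limsup_{\delta\to0}\frac{\pi^*E\tau}{\log(1/\delta)}\le\max_{y\ne x^*}\min\left\{v\gamma_y,\ \frac{\big(3+\sqrt{\gamma_y(1-a_y)}\big)^2}{a_y}\right\}\le\frac{4v}{\varepsilon^2}.\tag{12}$$

*Proof:* We define ranks and checkpoints on the unstopped chain.

(a) Condition on the path up to the time at which rank $j$ is assigned. Suppose that this rank goes to a singleton $x$ that is not a maximizer, and let $y$ be a maximizer. Put $a=a(x,y)$ and $a_0=\min\{a,1/2\}$. By (8), $a_0\ge\phi/2$.

By the strong Markov property, Lemma 4 applies to the next $m_i$ excursions from $x$. Outside its two exceptional events we have $A(y)\le a_0$ and, since $N(y)\ge S$,

$$\frac{A(y)}{1-A(y)}Z(m_i,N(y))\le\frac{a_0}{1-a_0}Z(m_i,S)<\beta.$$

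Thus the pair $(i,j)$ produces an error with probability at most $2e^{-\beta}$. These bounds sum to $\delta$.

If the maximizer is unique, then along its checkpoints we have $N(y)/m\to r_y<1$, $U(y)/m\to a_y>0$, and $\beta/m\to0$ almost surely. Hence (10) eventually holds.

(b) We use the following occupation identity (Levin and Peres, 2017, Chapter 10). If $\sigma$ is a stopping time of finite mean, and $\sigma'$ is the first time at or after $\sigma$ at which the chain is at $\Theta$, then

$$E\,\#\{k<\sigma':X_k=u\}=\pi(u)\,E\sigma'.\tag{13}$$

Suppose that $\sigma$ is the time of the $n$-th visit to $x^*$, where $n$ may be random. By Lemma 1, the mean number of visits to $x^*$ in $[\sigma,\sigma')$ is at most $1/\phi$. Truncating $n$ if necessary, we obtain

$$E\sigma\le E\sigma'\le(En+1/\phi)/\pi^*.\tag{14}$$

Let $J$ be the rank of $x^*$. By its $b$-th visit, singletons have been visited at least $Jb$ times. So (13) and (14) give $EJ\le2/\alpha$. Let $I$ be the index of the first checkpoint of $x^*$ at which (10) holds. By (14),

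$$E\tau\le(Em_I+2b)/\pi^*.\tag{15}$$

Put $\bar\varepsilon=\min\{\varepsilon,1/2\}$, $r=1-\bar\varepsilon$, and $w_i=\phi\bar\varepsilon^2m_i/128$. Consider an index $i$ with

$$w_i\ge\log(4i(i+1)/\delta).\tag{16}$$

Then $m_i\ge8b/\bar\varepsilon$, and hence

$$\sqrt{r(b+m_i+1/\phi)}\le(1-3\bar\varepsilon/8)\sqrt{m_i}.$$

Apply Lemma 5 with $t=\bar\varepsilon\sqrt{m_i}/8$. Except with probability $2e^{-w_i}/\alpha$, every competitor satisfies $\sqrt{N(y)}\le(1-\bar\varepsilon/4)\sqrt{m_i}$. For $M\le m$ we have $Z(m,M)\ge(\sqrt m-\sqrt M)^2/2$. Since $A(y)\ge\phi/2$, the left side of (10) is then at least $2w_i$.

By (16), $\beta\le w_i+2\log J$. By Markov's inequality, this is at most $2w_i$ except with probability $2e^{-w_i/2}/\alpha$. Therefore

$$\Pr(I>i)\le4e^{-w_i/2}/\alpha.$$

Let $L\ge1$ denote the bracket in (11). Since $\sqrt i\le\log(128w_i/\bar\varepsilon^2)$, the right side of (16) is at most $\log(8/\delta)+4\log\log(128w_i/\bar\varepsilon^2)$. So there is a universal $c_0\ge1$ such that $w_i\ge c_0L$ implies both (16) and $4/\alpha\le e^{w_i/4}$. Let $i_0$ be the first index with $w_i\ge c_0L$. Using $w_1<1$ and $m_{i+1}\le2m_i$, we get

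$$Em_I\le m_{i_0}+\sum_{i\ge i_0}(m_{i+1}-m_i)e^{-w_i/4}\le\frac{256c_0L}{\phi\bar\varepsilon^2}+\int_0^\infty e^{-\phi\bar\varepsilon^2t/1024}\,dt.$$

Together with (15) and $\bar\varepsilon\ge\varepsilon/2$, this proves (11).

(c) Fix $\kappa>\kappa'$, both larger than the middle expression in (12). We have $J\le|\Sigma_0|$ and $i\le(\log m_i)^2$. Hence, for small $\delta$, every checkpoint of $x^*$ with $m_i\ge\kappa\log(1/\delta)$ has $\beta/m_i\le1/\kappa'$.

After division by $m$, condition (10) compares continuous functions of $(N(y)/m,U(y)/m,\beta/m)$, and it becomes easier as $\beta/m$ decreases. We claim that it holds strictly at $(r_y,a_y,1/\kappa')$. At that point the claim reads

$$A(y)(\kappa'+\gamma_y)>\gamma_y.\tag{17}$$

If $\kappa'>v\gamma_y$, this follows from $A(y)\ge\phi/2$. Otherwise put $W=\kappa'a_y$ and $G=\gamma_y(1-a_y)$, so that $\sqrt W>3+\sqrt G$. By (8), $a_y\le1/2$, and thus $G\ge\gamma_y/2\ge1$. It follows that

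$$\frac{\gamma_yW}{(\sqrt W-1)^2}=\gamma_y+\frac{\gamma_y(2\sqrt W-1)}{(\sqrt W-1)^2}\le\gamma_y+4\sqrt W-2<W+\gamma_ya_y.$$

The last step is the inequality $(\sqrt W-2)^2>G+2$. Since $A(y)\ge a_y(\sqrt W-1)^2/W$, we obtain (17).

The variables $\xi$ and $\xi_0$ have geometric tails, and $U(y)$ is binomial. Chernoff bounds therefore give $\Pr(I>i)\le c_1e^{-c_2m_i}$ at all the checkpoints in question, where $c_1,c_2>0$ do not depend on $\delta$. Since $m_{i+1}/m_i\to1$, it follows that $Em_I\le(\kappa+o(1))\log(1/\delta)$.

Now use (14), with $\phi$ replaced by the positive probability that an excursion from $x^*$ visits $\Theta$. This gives the first inequality in (12). The second follows from $\gamma_y\le4/\varepsilon^2$. □

Parts (a) and (b) remain true for $p>0$ if $A(y)$ is replaced by $\phi/2$. That simpler rule compares only the two largest counts. The estimated crossing probabilities shorten the run when $p$ is a pessimistic bound.

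We next show that Theorem 3 leaves little room for improvement. For NP chains $P,P'$ on one tree with the same allowed transitions, put

$$D(P,P')=\sum_{u,w}\pi(u)P(u,w)\log\frac{P(u,w)}{P'(u,w)}.$$

The next lemma is the usual change of measure argument; compare Kaufmann, Cappé, and Garivier (2016) and Sethi et al. (2026).

**Lemma 6** *Suppose that a rule reports a given singleton with probability at least $1-\delta$ under $P$, and at most $\delta'<1$ under $P'$. Then, with expectations under $P$,*

$$D(P,P')\left(E\tau+\max_uE_uT_\Theta\right)\ge(1-\delta)\log(1/\delta')-\log2.$$

*Proof:* We may assume that $E\tau<\infty$. The expected log likelihood ratio at $\tau$ is the sum over $u$ of the divergence between the rows at $u$, multiplied by the mean number of visits to $u$ before $\tau$. By (13), it is at most $D(P,P')E\tau'$, and hence at most the left side. By the data processing inequality, it is at least the divergence between the two Bernoulli laws of the stated event. That divergence is at least the right side. □

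Our alternatives are built by the Doob-type transform

$$P^h(u,w)=\frac{P(u,w)h(w)}{Ph(u)},\qquad h>0.$$

This is again an NP chain, and it is reversible with weights $\pi(u)h(u)Ph(u)$. By stationarity of $\pi$,

$$D(P,P^h)=\sum_u\pi(u)\log\frac{Ph(u)}{h(u)}.\tag{18}$$

**Theorem 4** *For each $\delta$, consider any rule that is $\delta$-correct for $\mathcal K(p,d)$.*

*(a) Let $p>0$, $\delta\le1/20$, $0<\varepsilon\le1/2$, and $n\ge2$. There is a chain in $\mathcal K(p,d)$ with gap $\varepsilon$ and $1/\alpha=1+(n-1)(1-\varepsilon)$, in which $x^*$ has backtracking probability exactly $p$, such that*

$$E\tau\ge\frac{\log(1/(\alpha\delta))}{6\,\phi\,\pi^*\varepsilon^2}.\tag{19}$$

*(b) Let $P$ be an NP chain of depth $d$ with a unique maximizer, and let $y\ne x^*$ be a singleton. If all backtracking probabilities exceed $p\,e^{(1-r_y)/r_y}$, then*

$$\liminf_{\delta\to0}\frac{\pi^*E\tau}{\log(1/\delta)}\ge\frac{4r_y^3(1-a_y)}{a_y(1-r_y)^2}.\tag{20}$$

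*(c) For $p>0$, there are chains in $\mathcal K(p,d)$ with $\varepsilon\to0$ for which the left side of (20) is at least $(4v-o(1))/\varepsilon^2$.*

*Proof:* (a) Let $V$ be the chain on a spider with $n$ equally likely $p$-legs. Given $\eta_1,\dots,\eta_n\in(0,1]$, define

$$h(u)=\eta_j+(1-\eta_j)g(|u|)\qquad\text{on leg }j,$$

with $g$ as in (3). Then $h(\Theta)=1$ and $h$ is nonincreasing along each leg, so $V^h\in\mathcal K(p,d)$. We have $Vh=h$ at depths strictly between $0$ and $d$, and $Vh(\Theta)$ depends only on the average of the $\eta_j$. At the singleton of leg $j$,

$$\frac{Vh}{h}=\chi(\eta_j),\qquad\text{where }\chi(\eta)=1+\phi(1/\eta-1).$$

The stationary probability of this singleton is proportional to $\eta_j^2\chi(\eta_j)$.

Choose $\eta\in(0,1)$ with $\eta^2\chi(\eta)=1-\varepsilon$. Since $\eta^2\chi(\eta)\le\eta$, we have $\eta\ge1-\varepsilon$. Let $P_\ell$ be the chain with $\eta_\ell=1$ and all other $\eta_j=\eta$. It has the stated parameters, and its maximizer lies on leg $\ell$, which is a $p$-leg. Let $P_0$ be the chain with all $\eta_j$ equal to $\bar\eta=\eta+(1-\eta)/n$.

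Arbitrarily small changes in the root row of $P_0$ make the singleton on leg $n$ the unique maximizer. By continuity of finite-horizon probabilities, the rule reports one of the other singletons with probability at most $\delta$ under $P_0$. So the singleton of some leg $\ell$ is reported with $P_0$-probability at most $\delta/(n-1)$.

The chain $P_0$ is the transform of $P_\ell$ by the ratio of their two functions $h$. Their parameters $\eta_j$ have the same average, so only singletons contribute to (18). Writing $\eta_j$ for the parameters of $P_\ell$ and using $\log t\le t-1$, we get

$$\frac{D(P_\ell,P_0)}{\pi^*}=\sum_j\eta_j^2\chi(\eta_j)\log\frac{\chi(\bar\eta)}{\chi(\eta_j)}\le\phi\sum_j\eta_j^2\left(\frac1{\bar\eta}-\frac1{\eta_j}\right)=\frac\phi{\bar\eta}\sum_j(\eta_j-\bar\eta)^2\le2\phi\varepsilon^2.$$

Under $P_\ell$, an excursion from $x^*$ has mean length $1/\pi^*$ and visits $\Theta$ with probability $\phi$. Lemma 2 and Wald's identity give $\max_uE_uT_\Theta=E_{x^*}T_\Theta\le1/(\phi\pi^*)$. By Lemma 6,

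$$2\phi\pi^*\varepsilon^2E\tau\ge0.95\log\frac{n-1}\delta-\log2-\frac12\ge\frac12\log\frac{n-1}\delta.$$

Finally, $n-1\ge1/(2\alpha)$ and $\delta\le1/20$ imply $\log((n-1)/\delta)\ge\frac34\log(1/(\alpha\delta))$. This proves (19).

(b) Write $r=r_y$, $a=a_y$, and $a'=a/r$. By (8), $a<a'\le1-a$. For $t\ge0$, let

$$h(u)=1+(e^t-1)\Pr\nolimits_u(\text{hit }y\text{ before }x^*),$$

so that $h(x^*)=1$, $h(y)=e^t$, and $Ph=h$ elsewhere. By (18), $D(P,P^h)=\pi^*\Gamma(t)$, where

$$\Gamma(t)=\log(1-a+ae^t)+r\log(1-a'+a'e^{-t}).$$

Under $P^h$, the stationary probabilities of $x^*$ and $y$ are proportional to $1-a+ae^t$ and $ae^t+r(1-a')e^{2t}$. The latter is larger exactly when $t>\theta$, where

$$\theta=\frac12\int_a^{a'}\frac{dq}{q(1-q)}\le\frac{1-r}{2r(1-a)}\le\frac{1-r}r.$$

The transform multiplies each transition probability by at least $e^{-t}$. Hence $P^h\in\mathcal K(p,d)$ for $t$ slightly larger than $\theta$. Applying Lemma 6 with $\delta'=\delta$, and then letting $t\downarrow\theta$, shows that the left side of (20) is at least $1/\Gamma(\theta)$.

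We have $\Gamma(0)=\Gamma'(0)=0$. Also $\Gamma''=q_1(1-q_1)+rq_2(1-q_2)$, where

$$q_1=\frac{ae^t}{1-a+ae^t},\qquad q_2=\frac{a'e^{-t}}{1-a'+a'e^{-t}}.$$

For $0\le t\le\theta$, both lie in $[a,a']$, so $\Gamma''\le2a'(1-a)$. Therefore

$$\Gamma(\theta)\le a'(1-a)\theta^2\le\frac{a(1-r)^2}{4r^3(1-a)},$$

which proves (20).

(c) For small $\varepsilon$, put $r=1-\varepsilon$ and $p'=pe^{2\varepsilon/r}$. Take two $p'$-legs, entered with probabilities $1/(1+r)$ and $r/(1+r)$. Then $a_y=\phi'r/(1+r)$, where $\phi'$ is (1) evaluated at $p'$. As $\varepsilon\to0$, we have $(1-a_y)/a_y\to v$, and part (b) gives the result. □

The ratio of the second entry of the minimum in (12) to the right side of (20) tends to one as $r_y\to1$, uniformly in $a_y$. So the criterion is also nearly first-order optimal on an individual chain, provided that a close competitor attains the maximum in (12) and the condition in Theorem 4(b) holds.

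We close this section by explaining why a positive $p$ must be supplied rather than estimated. Fix a singleton $y\ne x^*$ and reduce its backtracking probability sufficiently. Then $y$ becomes the maximizer and has the smallest backtracking probability, while the law of the path before its first visit is unchanged. A rule that is $\delta$-correct for both chains stops before visiting $y$ with probability at most $2\delta$. Without a known $p>0$, a valid rule must therefore visit nearly all singletons on average when $\delta$ is small.

The same construction applies to the approximate rule of Ólafsson and Shi (1998, equation (20)). On two $\frac13$-legs with unequal entry probabilities, the left side of their inequality tends to zero and the right side tends to a positive limit. Their rule thus stops almost surely, after any fixed warmup. Add a third such leg, entered with probability $\eta$, and lower the backtracking probability of its singleton to $\eta^2$. For small $\eta$, this singleton is the maximizer and satisfies their backtracking assumption. Yet the probability that their rule stops without seeing it tends to one as $\eta\to0$.

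## 6 NUMERICAL EXAMPLE

The figures below are evaluations of the preceding formulas, not simulation results.

Let $d=10$ and $p=1/3$, so that $\phi=1/3069$. The bound (2) needs about $3.8\times10^7$ iterations to fall by a factor of $e$. By (4), the bound (6) needs at most $12{,}276$.

For $d=100$ and $p=1/2$, the worst-case relaxation time $1/(1-\rho)$ is about $8{,}190$. The corresponding factor in the run length bound (11) is $1/\phi=200$.

Finally, take two $\frac12$-legs of depth $10$ with $r_y=0.99$, and suppose that the user knows only $p=1/3$. Then $a_y\approx0.0249$. The first entry of the minimum in (12), which uses no estimate of the crossing probability, is about $2.4\times10^8$. The second entry is about $1.61\times10^6$. By (20), no valid rule has a coefficient below $1.52\times10^6$. As $\delta\to0$, our criterion is therefore within six percent of optimal on this chain, despite the poor prior bound.

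## 7 SUMMARY

For NP chains whose backtracking probabilities are at least $p>0$, we have found the exact worst-case convergence rates per lazy iteration and per singleton visit. The conductance bound $\phi$ is a regeneration probability, and it governs the run length linearly. Given $p$, this leads to a stopping criterion with a finite-sample error guarantee and a run length bound that does not involve the number of regions. For small error probabilities and gaps, the bound is optimal over the class up to a constant and an iterated logarithm, whose necessity we have not proved. As the error probability and then the gap vanish, the leading constant is optimal.
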